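# LOWER-$C^1$ FUNCTIONS ALONG THEIR CURVES OF STEEPEST DESCENT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $f$ be a lower-$C^1$ function on $\mathbb R^n$ and let $x(\cdot)$ solve $\dot x\in-\partial f(x)$. We ask whether $f\circ x$ is again lower-$C^1$. This is always so when $n\le 3$. When $n\ge4$ it can fail, even for the sum of a norm and a $C^1$ function, and it holds for all functions with a given concave modulus of semiconvexity exactly when that modulus satisfies the Dini condition. In every dimension, the right derivative of $x$ exists everywhere and is right-continuous.

**0. Introduction.** A convex function stays convex when it is read along one of its own curves of steepest descent. To make this precise, let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, with Clarke subdifferential $\partial f$. A *descent curve* of $f$ is a locally Lipschitz map $x:I\to\mathbb R^n$, defined on an interval, such that
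$$\dot x(t)\in-\partial f(x(t))\quad\text{for almost all }t. \tag{0.1}$$
At least one issues from every point [3, Chapter 2]. If $f$ is convex, then $x$ has a right-continuous right derivative, its speed is nonincreasing, and $f\circ x$ is convex (Brezis [5, Theorems 3.1, 3.2]). If instead $f$ is $C^1$, then plainly $f\circ x$ is $C^1$.

Both kinds of function are *lower-$C^1$*: locally they have the form $\max_{s\in S}g(\cdot,s)$, with $S$ compact and with $g$ and $\nabla_xg$ jointly continuous. Spingarn [15] identified these as the locally Lipschitz functions with strictly submonotone subdifferential. Our question is whether $f\circ x$ is lower-$C^1$ (on the interior of $I$) whenever $f$ is.

The answer, reached in §III, depends on the dimension. It is yes for $n\le3$. For $n\ge4$ it is no, even if $f$ is a norm plus a $C^1$ function. In those dimensions we determine exactly which concave moduli of semiconvexity restore it: those with $\int_0^1\omega(r)r^{-1}dr<\infty$.

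The dimension enters through Sard's theorem. If the speed rises by a definite amount in a vanishing time, the velocities met on the way converge to a set that behaves like the critical set of a $C^{1,1}$ function on the sphere $S^{n-1}$. Such sets are studied in §I. In §II we deduce that the right-continuity in Brezis's theorem holds for all lower-$C^1$ functions in all finite dimensions, although it fails in the plane if $\partial f$ is merely submonotone. We also show that the speed can lack a left limit only at a point where the convex set $\partial f(x)$ itself violates a Sard property.

The closest earlier results known to us assume that the error in the subgradient inequality is of second order. For $\lambda$-convex functions, the speed multiplied by $e^{\lambda t}$ is nonincreasing and right-continuous [1, 14]; related classes are treated in [9, 13]. For general regular functions the chain rule describes the velocity only almost everywhere [11]. In our setting descent curves need not be unique, and Gronwall's inequality is unavailable. The counterexample uses Assouad's snowflake curve [2]. The idea of obtaining examples of Whitney's type [17] from such curves is taken from Hajłasz [12].

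We now fix notation. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Such a function is subadditive, and $\omega(r)/r$ is nonincreasing. It is *Dini* if $\int_0^1\omega(r)r^{-1}dr<\infty$. A locally Lipschitz $f$ *has modulus $\omega$ on $C$* if
$$f(z')\ge f(z)+\langle y,z'-z\rangle-|z'-z|\,\omega(|z'-z|)\qquad(z,z'\in C,\ y\in\partial f(z)). \tag{0.2}$$
By [15, 3.5, 3.6 and 3.9], $f$ is lower-$C^1$ if and only if it has some modulus on each compact set. (To obtain concavity, pass to the least concave majorant.)

For a compact convex set $K$, let $K_u$ be the face on which $\langle\cdot,u\rangle$ attains its maximum. By [15, Theorem 1.1], $\partial f$ is submonotone at $z$ if and only if it is *directionally upper semicontinuous* there:
$$z_k\to z,\quad \frac{z_k-z}{|z_k-z|}\to u,\quad \partial f(z_k)\ni y_k\to y\quad\Longrightarrow\quad y\in\partial f(z)_u. \tag{0.3}$$
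In particular, (0.3) holds for lower-$C^1$ functions.

**I. Self-supporting sets.** Call $W\subset\mathbb R^n$ *self-supporting* if $\langle w,w'\rangle\le|w|^2$ for all $w,w'\in W$. Equivalently,
$$\big||w|^2-|w'|^2\big|\le|w-w'|^2\qquad(w,w'\in W). \tag{1.1}$$
We write $\Sigma(W)=\{|w|:w\in W\}$. The basic example is
$$E(K)=\{y\in K:y\in K_y\},$$
for $K$ compact and convex. For symmetric $K$, its elements are the nonlinear eigenvectors of Bungert, Burger, Chambolle and Novaga [6, Proposition 3.2], who obtain them as extinction profiles for the gradient flow of the support function. We need to know when $\Sigma(W)$ can contain an interval.

**(1.2) LEMMA.** *If $W\subset\mathbb R^n$ is self-supporting and $\Sigma(W)\supset[\alpha,\beta]$, then $\beta\le e^{3n}\alpha$.*

PROOF. We use a positivity argument familiar from spherical codes [10]. It suffices to treat $0<\alpha<\beta$, since the case $\alpha=0$ follows by a limit. Let $h=N^{-1}\log(\beta/\alpha)$, and choose $w_j\in W$ of norm $\alpha e^{jh}$ for $j=1,\dots,N$.

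The Gram matrix $(g_{ij})$ of the unit vectors $w_j/|w_j|$ is positive semidefinite, with trace $N$ and rank at most $n$. Hence $\sum g_{ij}\ge0$ and $\sum g_{ij}^2\ge N^2/n$. Also $-1\le g_{ij}\le e^{-|i-j|h}$, and $g+g^2\le0$ on $[-1,0]$. Therefore
$$\frac{N^2}n\le\sum_{i,j}(g_{ij}+g_{ij}^2)\le N\sum_{k\in\mathbb Z}\big(e^{-|k|h}+e^{-2|k|h}\big)\le 2N+\frac{3N^2}{\log(\beta/\alpha)}.$$
Divide by $N^2$ and let $N\to\infty$. □

**(1.3) COROLLARY.** *Let $W$ be self-supporting with $\Sigma(W)=[\alpha,\beta]$. Suppose that some vector $p$ of norm $\alpha$ satisfies $\langle w,p\rangle\ge\alpha^2$ for all $w\in W$. Then $\beta=\alpha$.*

PROOF. A point $w\in W$ of norm $\alpha$ satisfies $|w-p|^2\le0$. So $p\in W$, and consequently $\langle w,p\rangle=\alpha^2$ on $W$. It follows that
$$\langle w-p,w'-p\rangle=\langle w,w'\rangle-\alpha^2\le|w|^2-\alpha^2=|w-p|^2.$$
Thus $W-p$ is self-supporting, with $\Sigma(W-p)=[0,(\beta^2-\alpha^2)^{1/2}]$. Apply Lemma 1.2. □

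Part (a) of the next result is a version of Bates's $C^{1,1}$ Sard theorem in the plane [4]. We give a direct proof.

**(1.4) PROPOSITION.** (a) *If $n\le3$ and $W\subset\mathbb R^n$ is self-supporting, then $\Sigma(W)$ has measure zero.*

(b) *If $K\subset\mathbb R^n$ is compact, convex and semialgebraic, then $\Sigma(E(K))$ is finite.*

PROOF. (a) Take $n=3$. After closing $W$, splitting $W\setminus\{0\}$ into countably many pieces and rotating, we may assume that $W$ is compact and that $w_3\ge|w|/2>0$ on $W$. If $|w|\le|w'|$, then
$$\left|\frac w{|w|}-\frac{w'}{|w'|}\right|^2\ge2\,\frac{|w'|-|w|}{|w'|}.$$
Put $\pi(w)=(w_1,w_2)/|w|$ and $F=\pi(W)$. The formula $h(\pi(w))=|w|$ therefore defines a function on the compact planar set $F$, and
$$|h(p)-h(q)|\le M|p-q|^2$$
for some $M$. We must show that $h(F)$ is null. Covering by squares shows that $h$ maps planar null sets to linear null sets, so only the density points of $F$ matter.

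Let $p$ be a density point and fix $N$. If $q\in F$ and $r=|q-p|$ is small enough, every point of the segment $[p,q]$ is within $r/N$ of $F$. So $p$ and $q$ are joined in $F$ by $N$ steps of length at most $3r/N$, whence $|h(q)-h(p)|\le9Mr^2/N$.

Given $\varepsilon>0$, each density point thus lies in a half-open dyadic square $Q$ of side at most $1$ with $\operatorname{diam}h(F\cap Q)\le\varepsilon\operatorname{area}Q$. The maximal such squares are disjoint and lie in a fixed bounded set. Hence the image of the density points has outer measure $O(\varepsilon)$.

(b) The set $E(K)$ is semialgebraic, so it is a finite union of connected $C^1$ manifolds. By (1.1), $|w|^2$ has zero derivative along each of them. □

Part (a) is false in $\mathbb R^4$, and we need a parametrized form of this failure. A *ramp* is a map $w:[0,1]\to\mathbb R^n$ with self-supporting image such that, for some constant $A$,
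$$|w(p)|\ge1,\qquad |w(1)|>|w(0)|,\qquad |w(p)-w(q)|^2\le A|p-q|.$$
Its *gain* is $|w(1)|/|w(0)|$.

**(1.5) PROPOSITION.** *There is a ramp in $\mathbb R^4$ whose image $W$ satisfies*
$$|w\pm w'|\le2|w|\qquad(w,w'\in W). \tag{1.6}$$
*If $\lambda$ is its gain, then $\mathbb R^{4k}$ contains a ramp of gain $\lambda^k$ for every $k\ge1$.*

PROOF. Assouad [2, §4] proved that $[0,1]$ with the metric $|p-q|^{1/2}$ has a bi-Lipschitz embedding in $\mathbb R^3$; see also [18]. After scaling, we have $\gamma:[0,1]\to\mathbb R^3$ with
$$2|p-q|\le|\gamma(p)-\gamma(q)|^2\le C|p-q|.$$
Let $\rho^2=1+2\max|\gamma|^2$ and set
$$w(p)=\Big(\gamma(p),\ \sqrt{\rho^2+p-|\gamma(p)|^2}\Big).$$
This map is Hölder of exponent $1/2$, and $|w(p)|^2=\rho^2+p$. On its image,
$$2\big||w|^2-|w'|^2\big|\le|w-w'|^2,$$
so it is a ramp. The parallelogram law now gives $|w+w'|^2\le4|w|^2$. By the choice of $\rho$ we have $\langle w,w'\rangle\ge0$, so $|w-w'|\le|w+w'|$. This proves (1.6).

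For $j=0,\dots,k-1$, place the arc $W_j=\lambda^jW$ in the $j$th factor of $(\mathbb R^4)^k$. The end of $W_j$ and the beginning of $W_{j+1}$ are orthogonal and have equal norms. Join them by a quarter circle centered at $0$. The resulting path is $1/2$-Hölder, has norm at least $1$, and the ratio of its final norm to its initial norm is $\lambda^k$.

Each of its points has the form $z=\sum c_jz_j$, where $c_j\ge0$, $\sum c_j^2=1$, $z_j\in W_j$, and $|z_j|=|z|$ whenever $c_j\ne0$. For two such points,
$$\langle z,z'\rangle=\sum c_jc_j'\langle z_j,z_j'\rangle\le|z|^2\sum c_jc_j'\le|z|^2.\qquad\square$$

**II. Descent curves.** Except in one example, $f$ is now lower-$C^1$ and $x:I\to\mathbb R^n$ is a descent curve. For *every* $t\in I$, let $v(t)$ be the element of least norm in $-\partial f(x(t))$, and put
$$a(t)=|v(t)|,\qquad\varphi(t)=f(x(t)).$$
We call $a$ the *speed*. The first lemma is standard; compare [11].

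**(2.1) LEMMA.** *The speed is lower semicontinuous. Almost everywhere, $\dot x=v$ and $\dot\varphi=-a^2$.*

PROOF. The first assertion holds because $\partial f$ is closed and locally bounded. Suppose that $x$ and $\varphi$ are differentiable at $t$ and that (0.1) holds there. Apply (0.2) to $x(t)$ and $x(t+h)$, and let $h\to0$ from both sides. This gives $\dot\varphi=\langle y,\dot x\rangle$ for all $y\in\partial f(x(t))$. Taking $y=-\dot x$ shows that the common value is $-|\dot x|^2$. Hence $|y|\ge|\dot x|$ for all such $y$. □

To see how the speed can increase, we look at the last time it is at or below a given level.

**(2.2) LEMMA.** *Let $s<t$. Suppose that $a\le L$ on $[s,t]$ and that $f$ has modulus $\omega$ on $x([s,t])$. Put $\varepsilon=\omega(L(t-s))$. For $a(s)<b<a(t)$, define*
$$\tau_b=\max\{r\in[s,t]:a(r)\le b\}.$$
*Then $\tau_b<t$, $a(\tau_b)=b$, and*
$$\langle v(\tau_b),v(r)\rangle\le b^2+2L\varepsilon+L\sqrt{2L\varepsilon}\qquad(\tau_b<r\le t).$$

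PROOF. The maximum exists by lower semicontinuity. Clearly $\tau_b<t$, and $a>b>0$ on $(\tau_b,t]$. Fix $r$ in this interval, and let $d=x(r)-x(\tau_b)$ and $\ell=\int_{\tau_b}^ra\ge|d|$. By Lemma 2.1 and (0.2),
$$0<b\ell\le\varphi(\tau_b)-\varphi(r)\le\langle v(\tau_b),d\rangle+|d|\,\omega(|d|).$$
So $d\ne0$, and $e=d/|d|$ satisfies $\langle v(\tau_b),e\rangle\ge b-\omega(|d|)$. Letting $r\downarrow\tau_b$ gives $a(\tau_b)=b$. For any $r$ we then have
$$|v(\tau_b)-be|^2=2b\big(b-\langle v(\tau_b),e\rangle\big)\le2L\varepsilon.$$
Adding the two instances of (0.2) for the pair $x(\tau_b),x(r)$ yields
$$\langle v(r),e\rangle\le\langle v(\tau_b),e\rangle+2\varepsilon\le b+2\varepsilon.$$
The last two displays give the assertion. □

**(2.3) PROPOSITION.** *Let $x_k$ be descent curves of $f$ on $[s_k,t_k]$, all lying in one compact set, with $t_k-s_k\to0$. Suppose that $a_k(s_k)\to\alpha$ and $a_k(t_k)\to\beta>\alpha$. After passing to a subsequence, there is a self-supporting set $W$ with $\Sigma(W)=[\alpha,\beta]$, each point of which is a limit of vectors $v_k(r_k)$ with $r_k\in[s_k,t_k]$.*

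PROOF. One $L$ and one $\omega$ serve for all $k$. Let $W_k$ be the closure of the set of vectors $v_k(\tau_b)$ supplied by Lemma 2.2. Then $\Sigma(W_k)=[a_k(s_k),a_k(t_k)]$ for large $k$. Since $b<c$ implies $\tau_b<\tau_c$, the lemma gives
$$\langle w,w'\rangle\le\min\{|w|^2,|w'|^2\}+\delta_k\qquad(w,w'\in W_k),$$
with $\delta_k\to0$. Take for $W$ the Hausdorff limit of a subsequence. □

**(2.4) THEOREM.** *Along any descent curve of a lower-$C^1$ function on $\mathbb R^n$, $v$ is right-continuous. At every time other than the right endpoint of $I$, the right derivatives of $x$ and $\varphi$ exist and equal $v$ and $-a^2$.*

PROOF. Fix $t_0$, and put $p=v(t_0)$ and $\alpha=|p|$. Suppose that $t_k\downarrow t_0$ and $a(t_k)\to\beta>\alpha$. Proposition 2.3, with $s_k=t_0$, gives a self-supporting set $W\subset-\partial f(x(t_0))$ with $\Sigma(W)=[\alpha,\beta]$. As $p$ is the point of least norm in the convex set $-\partial f(x(t_0))$, we have $\langle w,p\rangle\ge\alpha^2$ on $W$. This contradicts Corollary 1.3.

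So every cluster point of $v(t)$ as $t\downarrow t_0$ has norm at most $\alpha$. It also lies in $-\partial f(x(t_0))$, and hence equals $p$. The remaining assertions follow by integrating the identities of Lemma 2.1. □

**(2.5) COROLLARY.** *If $a$ has a left limit at every interior point of $I$, then $\varphi$ is lower-$C^1$.*

PROOF. Fix an interior point $t_0$. By Theorem 2.4 and lower semicontinuity, the one-sided limits $l_-,l_+$ of $-a^2$ at $t_0$ satisfy $l_-\le l_+$. Thus $\partial\varphi(t_0)=[l_-,l_+]$, and $\partial\varphi(t)$ shrinks to $l_-$ or to $l_+$ as $t\to t_0$ from the left or from the right. Consequently $\liminf(y_2-y_1)\ge0$ when $t_1<t_2$ tend to $t_0$ and $y_i\in\partial\varphi(t_i)$. This is strict submonotonicity, and [15, Theorem 3.9], which is a local result, applies. □

Would submonotonicity of $\partial f$ at every point be enough for Theorem 2.4? It would not, even in the plane. For $k\ge3$, let $\xi_k=2^{-k}$ and $r_k=16^{-k}$, and define
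$$g_k(\xi,\eta)=r_k-(\xi-\xi_k)^2-\tfrac23r_k^{-1/2}|\eta|^{3/2},\qquad f=-\xi+\max\Big\{|\eta|,\ \sup_kg_k\Big\}.$$
The set where $g_k\ge|\eta|$ lies in the rectangle $R_k=\{|\xi-\xi_k|\le4^{-k},\ |\eta|\le r_k\}$. On $R_k$ we have $|\partial_\xi g_k|\le2\cdot4^{-k}$ and $|\partial_\eta g_k|\le1$. So $f$ is Lipschitz, it is lower-$C^1$ away from the origin, and $\partial f(0)=\{-1\}\times[-1,1]$. Condition (0.3) at the origin is automatic for $u=(\pm1,0)$. It holds for the other directions because a sequence approaching in such a direction eventually misses the rectangles. Hence $\partial f$ is submonotone everywhere.

Every descent curve has $\dot\xi\ge1/2$. Since $f$ is even in $\eta$, a descent curve may follow the $\xi$-axis. It may also leave the axis at $(\xi_k,0)$, along
$$\xi=\xi_k+\tfrac12(e^{2\tau}-1),\qquad\eta=\tau^2/(4r_k),\qquad0\le\tau\le r_k.$$
On this arc $g_k>|\eta|$, and at its end $\dot\varphi\le-5/4$. Continue the curve in any way. Off the axis and outside the rectangles, $|\eta|$ decreases at unit rate, so the curve regains the axis before it reaches $R_{k-1}$. Then follow the axis to $(\xi_{k-1},0)$.

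These pieces, preceded by the negative axis, form a descent curve through the origin. Between the rectangles it spends intervals of time on the axis, where $\dot\varphi=-1$. Thus neither the speed nor $\dot\varphi$ has a right limit at the origin. By (0.3), $\varphi$ is not lower-$C^1$.

We return to lower-$C^1$ functions, and give two conditions under which the left limits required by Corollary 2.5 exist.

**(2.6) THEOREM.** *Let $t_0$ be interior to $I$ and let $K=\partial f(x(t_0))$. If $\Sigma(E(K))$ has empty interior, then $a$ has a left limit at $t_0$.*

PROOF. Normalize so that $t_0=0$, $x(0)=0$ and $f(0)=0$. All limits are taken as $t\uparrow0$. Suppose that
$$\alpha=\liminf a<\beta=\limsup a.$$
Proposition 2.3 and Lemma 1.2 give $\alpha>0$. Put $\ell(t)=\int_t^0a$. For $t<0$ near $0$ we have $\varphi(t)\ge(\alpha-o(1))\ell(t)>0$, so $x(t)\ne0$. Define $u(t)=x(t)/|x(t)|$ and $m(t)=\varphi(t)/|x(t)|$. Using (0.2) with $z'=0$, we obtain
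$$(\alpha-o(1))\frac{\ell(t)}{|x(t)|}\le m(t)\le\langle-v(t),u(t)\rangle+o(1). \tag{2.7}$$
Since $\ell\ge|x|$, it follows that $\liminf m=\alpha$.

We shall use the following observation twice. Suppose that $r_k\uparrow0$, $m(r_k)\to b$ and $\limsup a(r_k)\le b$. Along a subsequence, $u(r_k)\to u$ and $-v(r_k)\to y$. Here $|y|\le b$, while $\langle y,u\rangle\ge b$ by (2.7). So $y=bu$, and (0.3) gives $bu\in K_u$. In particular $b\in\Sigma(E(K))$.

*Case 1: $\limsup m>\alpha$.* Let $\alpha<b<\limsup m$. The locally Lipschitz function $m$ passes from below $b$ to above $b$ arbitrarily near $0$. So there are times $r_k\uparrow0$ at which the identities of Lemma 2.1 hold, $\dot m(r_k)>0$, and $m(r_k)\to b$. At these times,
$$0<|x|\,\dot m=-a^2-m\langle u,v\rangle\le a(m-a),$$
so $a<m$. The observation shows that $\Sigma(E(K))$ contains every such $b$, contrary to the hypothesis.

*Case 2: $m\to\alpha$.* By (2.7), $\ell/|x|\to1$, and so $\varphi/\ell\to\alpha$. Choose $t_k\uparrow0$ with $a(t_k)\to\beta$, and choose $\sigma_k<t_k$ with $\ell(\sigma_k)=2\ell(t_k)$. Then $\sigma_k\to0$ and
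$$\int_{\sigma_k}^{t_k}a^2\Big/\int_{\sigma_k}^{t_k}a=\frac{\varphi(\sigma_k)-\varphi(t_k)}{\ell(t_k)}\to\alpha.$$
Hence there are $s_k\in(\sigma_k,t_k)$ with $a(s_k)\to\alpha$. By the observation, we may assume that $u(s_k)\to u$ and $\alpha u\in K_u$.

For $r\in[s_k,t_k]$ we have $\ell(s_k)\le2\ell(r)$, and therefore
$$\langle x(r),u(s_k)\rangle\ge|x(s_k)|-\big(\ell(s_k)-\ell(r)\big)=(1-o(1))\,\ell(r)\ge(1-o(1))\,|x(r)|.$$
So $u(r)\to u$ uniformly on these intervals. By (0.3), the set $W$ that Proposition 2.3 produces from them satisfies $-W\subset K_u$. Since $\alpha u\in K_u$ as well, $\langle w,-\alpha u\rangle=\alpha^2$ on $W$. Corollary 1.3 gives $\beta=\alpha$, a contradiction. □

**(2.8) PROPOSITION.** *If $f$ has a Dini modulus on each compact set, then $a$ has a left limit at every interior point of $I$.*

PROOF. Let $s<t$ lie in a fixed compact subinterval, and let $\omega$ be a Dini modulus for $f$ on its image. With $\ell_0=\int_s^ta$, we claim that
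$$a(t)\le a(s)+2\sum_{k\ge0}\omega(2^{-k}\ell_0).$$
The sum tends to $0$ with $\ell_0$, so the claim implies the proposition.

For $a(s)<b<a(t)$, put $\ell(b)=\int_{\tau_b}^ta>0$. If $b<c$, then Lemma 2.2 and (0.2) give
$$b\big(\ell(b)-\ell(c)\big)+c\,\ell(c)\le\varphi(\tau_b)-\varphi(t)\le\big(b+\omega(\ell(b))\big)\ell(b).$$
That is, $(c-b)\ell(c)\le\ell(b)\,\omega(\ell(b))$.

If the claim failed, we could choose $b_0>a(s)$ and $b_{k+1}>b_k+2\omega(2^{-k}\ell_0)$ with limit $b_\infty<a(t)$. Induction would give $\ell(b_k)\le2^{-k}\ell_0$. But $\ell(b_k)\ge\ell(b_\infty)>0$. □

This covers, in particular, the lower-$C^{1,\alpha}$ functions of Daniilidis and Malick [8].

**III. The critical dimension.** We now make the speed oscillate. The velocity will run back and forth along a ramp, as fast as the modulus permits, and the function will be fitted to the curve afterwards.

Let $w$ be a ramp in $\mathbb R^n$, with image $W$ and constant $A$, and put $R=\max|w|$. Let $\omega$ be a modulus that is not Dini, and choose $T>0$ with $A\omega(T)\le1/2$. For $-T\le t<0$, define
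$$p(t)=\operatorname{dist}\Big(\int_{|t|}^T\frac{\omega(r)}r\,dr,\ 2\mathbb Z\Big),\qquad V(t)=w(p(t)).$$
Then $V$ is continuous and takes both values $w(0)$ and $w(1)$ at times arbitrarily near $0$. For $-T\le t\le 0$, put
$$X(t)=-\int_t^0V,\qquad\Phi(t)=\int_t^0|V|^2.$$
Extend $X$ and $\Phi$ by zero for $t>0$.

**(3.1) LEMMA.** *For $-T\le s<t\le0$:*

(a) $\int_s^t|V(r)-V(s)|^2dr\le A(t-s)\,\omega(t-s)$;

(b) $\Phi(s)-\Phi(t)\le\langle V(s),X(t)-X(s)\rangle+A(t-s)\,\omega(t-s)$;

(c) $\Phi(s)-\Phi(t)\ge\langle y,X(t)-X(s)\rangle$ *for all $y\in W$;*

(d) $t-s\le2R\,|X(t)-X(s)|$.

*Moreover, $\Phi$ has no left derivative at $0$.*

PROOF. We have $|\dot p(r)|\le\omega(|r|)/|r|$ almost everywhere. By Fubini's theorem, the left side of (a) is at most
$$A\int_s^t(t-r)\frac{\omega(|r|)}{|r|}\,dr\le A\int_s^t\omega(t-r)\,dr,$$
where we used $t-r\le|r|$. This proves (a).

Because $W$ is self-supporting,
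$$0\le|V(r)|^2-\langle y,V(r)\rangle\le|V(r)-y|^2\qquad(y\in W).$$
Integrating the first inequality gives (c). Integrating the second with $y=V(s)$ gives (b). Since $\Phi(s)-\Phi(t)\ge t-s$, (d) follows from (b) and the choice of $T$.

Finally, (1.1) and (a) with $t=0$ give
$$\big|\Phi(s)/|s|-|V(s)|^2\big|\le A\,\omega(|s|).$$
So $\Phi(s)/|s|$ clusters at both $|w(0)|^2$ and $|w(1)|^2$. □

**(3.2) PROPOSITION.** *There is a lower-$C^1$ function $f$, having a constant multiple of $\omega$ as modulus on all of $\mathbb R^n$, such that $X$ is a descent curve of $f$ and $f\circ X=\Phi$.*

PROOF. We use supporting functions of the kind employed in the proof of [15, Theorem 3.9]. Put $M=8AR^2$ and $\Omega(d)=M\int_0^d\omega$. If $d=|X(t)-X(s)|$, then Lemma 3.1(d) and concavity give
$$A(t-s)\,\omega(t-s)\le4AR^2d\,\omega(d)\le\Omega(d).$$
For $-T\le s<0$, define
$$g_s(z)=\Phi(s)-\langle V(s),z-X(s)\rangle-\Omega(|z-X(s)|),$$
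and let $f(z)=\max\{|z|,\ \sup_sg_s(z)\}$.

For $t\in[-T,0]$ we have $g_s(X(t))\le\Phi(t)$, by Lemma 3.1(b) if $t>s$ and by Lemma 3.1(c) if $t<s$. Equality holds for $t=s$. Also $|X|\le\Phi$, because $|V|\ge1$. Hence $f\circ X=\Phi$.

The gradient of $\Omega(|z|)$ is $G(z)=M\omega(|z|)z/|z|$, with $G(0)=0$. If $0<|z'|\le|z|$ and $\delta=|z-z'|$, then
$$|G(z)-G(z')|\le M\omega(\delta)+M\omega(|z'|)\min\{2,\,2\delta/|z'|\}\le3M\omega(\delta).$$
Close up the bounded set of triples $(X(s),\Phi(s),V(s))$, and write $|z|$ as a maximum of linear functions. This exhibits $f$ as the maximum of a compact family of $C^1$ functions whose gradients have modulus of continuity $3M\omega$.

By Clarke [7, Theorem 2.1], $\partial f(z)$ is the convex hull of the gradients of the members active at $z$. Each such gradient satisfies (0.2) with $3M\omega$, and hence so does every subgradient. The same formula shows that $-V(t)\in\partial f(X(t))$ for $t<0$ and that $0\in\partial f(0)$. □

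If no modulus is prescribed, the function can be taken to have a single point of nondifferentiability and a very simple form.

**(3.3) PROPOSITION.** *For $n\ge4$ there are a norm $N$ on $\mathbb R^n$, of class $C^1$ away from $0$, and a function $g\in C^1(\mathbb R^n)$ such that $f=N+g$ has a descent curve $X$ for which $f\circ X$ has no left derivative at an interior time.*

PROOF. Construct $X$ and $\Phi$ from a ramp satisfying (1.6). Put $S=W\cup(-W)$ and
$$K=\{y:|y+w|\le2|w|\text{ for all }w\in S\}.$$
This set is symmetric and contains the unit ball. By (1.6) it contains $S$. As an intersection of balls of bounded radii, it is strictly convex. Its support function $N$ is therefore a norm which is $C^1$ away from $0$. Each $w\in S$ maximizes $\langle\cdot,w\rangle$ over the ball $|y+w|\le2|w|$, and hence over $K$. Thus $\nabla N(w)=w$ on $S$.

Lemma 3.1(a) and the Schwarz inequality give $X(t)/|t|+V(t)\to0$ as $t\uparrow0$. Now $\nabla N$ is homogeneous of degree $0$ and uniformly continuous near $S$, so
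$$H(t):=-V(t)-\nabla N(X(t))\to0.$$
With $H(0)=0$, the function $H$ is continuous on $[-T,0]$. The function $h=\Phi-N\circ X$ has derivative $\langle H,V\rangle$ on $(-T,0)$. By Lemma 3.1(d),
$$h(t)-h(s)-\langle H(s),X(t)-X(s)\rangle=\int_s^t\langle H(r)-H(s),V(r)\rangle\,dr=o(|X(t)-X(s)|),$$
uniformly for $s,t\in[-T,0]$ in either order.

This estimate and the continuity of $H$ are the hypotheses of Whitney's $C^1$ extension theorem [16] on the compact arc $X([-T,0])$. We obtain $g\in C^1(\mathbb R^n)$ with $g\circ X=h$ and $\nabla g\circ X=H$ on $[-T,0]$. For $f=N+g$ we then have $f\circ X=\Phi$, $\nabla f(X(t))=-V(t)$ for $t<0$, and $0\in K=\partial f(0)$. □

The size of the oscillation can also be estimated. Let $\Lambda_n$ be the infimum of the constants $\Lambda$ with the following property. For every lower-$C^1$ function on $\mathbb R^n$, every compact $C$ and every $\varepsilon>0$, there is $\delta>0$ such that all descent curves in $C$ satisfy
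$$a(t)\le\Lambda a(s)+\varepsilon\qquad(0\le t-s\le\delta).$$

**(3.4) COROLLARY.** *$\Lambda_n=1$ for $n\le3$. There is an absolute constant $\lambda>1$ such that $\lambda^{\lfloor n/4\rfloor}\le\Lambda_n\le e^{3n}$ for all $n$.*

PROOF. If some $\Lambda\ge1$ lacks the property, Proposition 2.3 gives a self-supporting $W$ with $\Sigma(W)=[\alpha,\beta]$ and $\beta>\Lambda\alpha$. Lemma 1.2 excludes this for $\Lambda=e^{3n}$. Proposition 1.4(a) excludes it for $\Lambda=1$ when $n\le3$.

Linear functions show that $\Lambda_n\ge1$. For the function of Proposition 3.2, Theorem 2.4 gives $a=|V|$ on $[-T,0)$. So $\Lambda_n$ is at least the gain of any ramp in $\mathbb R^n$, and Proposition 1.5 completes the proof. □

We do not know the exact value of $\Lambda_n$ for any $n\ge4$. The question of the introduction, however, now has a complete answer.

**(3.5) THEOREM.** (a) *Let $f:\mathbb R^n\to\mathbb R$ be lower-$C^1$. If $n\le3$, or if each set $\partial f(z)$ is semialgebraic, then $f\circ x$ is lower-$C^1$ for every descent curve $x$.*

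(b) *For $n\ge1$ and a modulus $\omega$, the following are equivalent:*

(i) *$f\circ x$ is lower-$C^1$ whenever $f$ has modulus $\omega$ on $\mathbb R^n$ and $x$ is a descent curve of $f$;*

(ii) *for all such $f$ and $x$, $f\circ x$ has a left derivative at every interior time;*

(iii) *either $n\le3$ or $\int_0^1\omega(r)r^{-1}dr<\infty$.*

PROOF. Part (a) follows from Proposition 1.4, Theorem 2.6 and Corollary 2.5.

In (b), (iii) implies (i) by part (a) when $n\le3$, and by Proposition 2.8 and Corollary 2.5 when $\omega$ is Dini. Lower-$C^1$ functions have one-sided derivatives [15, Proposition 2.5], so (i) implies (ii).

Suppose that (iii) fails. Then $\mathbb R^n$ contains a ramp by Proposition 1.5, and Proposition 3.2 gives a function $f$ with modulus $c\omega$ for some $c>0$. The function $f/c$ has modulus $\omega$, and $t\mapsto X(t/c)$ is one of its descent curves. Along this curve its value is $\Phi(t/c)/c$, which has no left derivative at $0$ by Lemma 3.1. So (ii) fails. □

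The semialgebraic case of (a) includes every function $h\circ F$ with $h$ finite, convex and semialgebraic and $F$ an arbitrary $C^1$ map, since its subdifferentials are linear images of those of $h$. In particular, the norm in Proposition 3.3 cannot be semialgebraic.
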